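# Optimization Capacity of Time-Varying Heterogeneous Edge Networks: Near-Matching Bounds for Smooth Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge networks limit how many groups can upload in a round, how many bits each can send, and how recent their information is. These limits differ across groups and change over time. To every such resource trace we assign one number, its optimization capacity, given by a shortest-path formula. We consider smooth nonconvex objectives with initial gap $\Delta$, shared randomness, a known initial gradient, and a broadcast downlink without a rate limit. Up to polylogarithmic factors, an $\epsilon$-stationary point can be found if and only if the capacity reaches $\Delta/\epsilon^2$. Sufficiency is proved with one quantized method that never uses future resource conditions. Necessity holds for all randomized interactive protocols, even with unlimited local computation, adaptive scheduling, and advance knowledge of the trace. It assumes that no group carries more than half of the total smoothness, and that the dimension is at least polylogarithmic in the numbers of groups, rounds, and available bits. For static networks, the capacity reduces, up to logarithmic factors, to separate terms for staleness, quantization, and limited activation.

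## I. Introduction

Collaborative training in an edge network is governed by several resource limits at once. Only some groups can be activated in a physical round. Their uploads must be quantized, and slow groups work with outdated information. None of these limits need be uniform across groups or constant in time.

Wei et al. [1] treat the three limits together in Windowed and Quantized Group-Based ADMM (WQ-GADMM). They prove an average residual bound with an $O(1/K)$ term and a quantization term, and leave time-varying resources for future work. Their bound describes one method under one scheduling rule. It leaves open how much progress a given network permits.

Answering this question requires a lower bound that holds for every method. Gradient-oracle bounds are not sufficient, because a group knows its entire objective. It can solve subproblems, as in ADMM, and encode anything in its messages. Bounds on total communication are also insufficient, because the value of a bit depends on who sends it and when.

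This paper answers the question for each resource trace separately, up to polylogarithmic factors. The main contributions are as follows.

1. We define the optimization capacity $\mathrm{Cap}(R)$ of the first $R$ rounds of a trace. It accounts for arbitrary activation limits, message lengths, staleness, and group smoothness constants.

2. We give a causal method that finds an $\epsilon$-stationary point once $\mathrm{Cap}(R)\ge C\Delta\epsilon^{-2}\log^6(2GL\Delta/\epsilon^2)$. Here $G$ is the number of groups and $L$ is their total smoothness. The method uses exact local gradients, shared randomness, and the initial global gradient (Theorem 3).

3. We show that no protocol can guarantee such a point while $\mathrm{Cap}(R)\le c\Delta\epsilon^{-2}/\log^3(2R)$. This requires that no group has smoothness above $L/2$ and that the dimension is at least polylogarithmic (Theorem 8).

Section II reviews related work, and Section III defines the model. Sections IV and V present and analyze the method. Section VI proves the lower bound. Section VII evaluates the capacity of specific networks, and Section VIII concludes.

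## II. Related Work

### A. Compression, Participation, and Heterogeneous Timing

MARINA [2] and DASHA-PP [3] combine variance reduction with compression, and the latter supports random partial participation. Optimal time complexities are known for heterogeneous computation and communication times [4] and for time-varying computation speeds [5]. Tyurin [6], [7] proves lower bounds under bandwidth limits. The works [4]–[7] are the closest in aim to this paper. Their lower bounds restrict workers to gradient oracles and, where bandwidth is counted, to specified forms of messages. The bound below has neither restriction.

### B. Lower Bounds for Unrestricted Protocols

Bit lower bounds for convex optimization go back to Tsitsiklis and Luo [8], with later progress in [9], [10]. Babichenko, Dobzinski, and Nisan [11] bound the communication needed to find a local optimum of a sum of two functions on a graph. These results concern total communication rather than a given resource trace.

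### C. Techniques Used Here

The method uses recursive and nested gradient differences [12], [13], arranged as in the binary counting mechanism [14]. Its one-bit Gaussian quantizer is standard.

The lower bound follows the pattern of pointer chasing [15] and uses a Gaussian variant of the index gadget [16]. Hiding a local optimum in a set intersection appears in [11]. Spreading a hidden direction weakly over many components is used for oracle bounds in [17]. Low-dimensional hard functions with a time coordinate and hidden wells appear in [18]. Two external theorems [19], [20] are stated in Section VI.

## III. System Model and Problem Formulation

### A. Group Objectives

Group $g\in\{1,\dots,G\}$ holds $\phi_g:\mathbb R^d\to\mathbb R$, and $F=\sum_g\phi_g$. The cloud must output $w$ with $\|\nabla F(w)\|\le\epsilon$.

**Assumption 1 (Smooth objectives).** Each $\nabla\phi_g$ is $L_g$-Lipschitz with $L_g>0$, and $F(0)-\inf F\le\Delta$. The constants and the vector $\nabla F(0)$ are known to all parties.

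Write $L(S)=\sum_{g\in S}L_g$ and $L=\sum_gL_g$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The exponent of the largest power of two dividing $k$ is $\nu(k)$.

### B. Resource Traces and Protocols

A *trace* specifies three quantities for each round $r\ge1$:

- an activation limit $M_r\in\{0,\dots,G\}$;
- message lengths $b_{g,r}\in\{0,1,2,\dots\}$;
- information indices $\sigma_{g,r}\in\{0,\dots,r-1\}$.

All parties share random coins. In round $r$, the cloud activates at most $M_r$ groups, based on the coins and all earlier uploads. An activated group uploads $b_{g,r}$ bits. These bits may be any measurable function of $\phi_g$, the coins, and all uploads through round $\sigma_{g,r}$. Thus $r-1-\sigma_{g,r}$ is the staleness caused by computation, latency, or caching. The downlink has no rate limit.

The sequence of uploads is the *transcript*. The output is a function of the coins and the transcript. A general protocol may depend on the entire trace. It is *causal* if its actions in round $r$ depend on the trace only through round $r$.

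### C. Optimization Capacity

For $0\le a<r$, let
$$\beta^a_{g,r}=\min\{1,b_{g,r}/d\}\,\mathbf 1[\sigma_{g,r}\ge a].$$
This is the size, in units of $d$ bits and capped at one, of an upload that can respond to round $a$. Let $\mathrm{top}^a_r(S)$ be the sum of the $\min\{M_r,|S|\}$ largest values $\beta^a_{g,r}$ with $g\in S$. Define
$$\mathrm{Up}_{a,a'}(S)=\sum_{a<r<a'}\mathrm{top}^a_r(S).$$

The *hidden smoothness* of the interval $(a,a')$ is
$$H(a,a')=\max\Big\{\sqrt n\,\min_{i\le n}L(\mathcal C_i)\;:\;\mathrm{Up}_{a,a'}(\mathcal C_1\cup\dots\cup\mathcal C_n)\le \tfrac n4\Big\}.\tag{1}$$
The maximum is over $n\ge1$ and disjoint nonempty sets of groups $\mathcal C_i$, called *clusters*. It is zero if no choice is feasible. The constraint means that most clusters cannot upload $d$ up-to-date bits during the interval. Note that $H(a,a')\le L=H(a,a+1)$.

The *optimization capacity* is
$$\mathrm{Cap}(R)=\min_{0=a_0<a_1<\dots<a_p=R}\ \sum_{i=1}^p\frac1{H(a_{i-1},a_i)},\tag{2}$$
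where $p$ is arbitrary and $1/0=\infty$. It satisfies $1/L\le\mathrm{Cap}(R)\le R/L$.

## IV. Dyadic Gradient Tracking with Halving Stages

Fix an iteration count $K$ and put $\Lambda=\lceil\log_2(2GK)\rceil$. The method relies on a subroutine $\mathrm{Sum}(\ell,\mu)$, with $L/K\le\mu\le L$. It estimates $\sum_g v_g$ when group $g$ holds a vector satisfying $\|v_g\|\le\ell L_g$.

### A. Group Classes and Stages

Groups with $L_g\le\mu/G$ are ignored. The others form at most $\Lambda$ classes $\{g:\lambda<L_g\le2\lambda\}$, where $\lambda=2^i\mu/G$ and $i\ge0$. The classes are processed one after another.

Let $S$ be the unserved part of the current class and $N=|S|$. If $\lambda N<\mu$, the set $S$ is ignored. Otherwise a *stage* begins. Put $q=\lambda^2N/\mu^2$.

- If $q\ge1$, the stage is *deterministic*, and each group has quota $2\Lambda$.
- If $q<1$, the stage is *sampled*, and each group has quota $q$.

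A group is *served* when its accumulated service reaches its quota. The stage ends after the first round in which at least $N/2$ groups have been served. They are removed from $S$, and the progress of the others is discarded. Each class needs at most $\Lambda$ stages.

### B. Group Scheduling and Quantized Uploads

Suppose the stage begins after round $a$, and write $\beta_{g,r}=\beta^a_{g,r}$. In round $r$, scan the unserved groups with $\beta_{g,r}>0$ in decreasing order of $\beta_{g,r}$, breaking ties by index. Give each the largest weight $p_{g,r}\le1$ that keeps the total weight at most $M_r$. Its service increases by $p_{g,r}\beta_{g,r}$. In a sampled stage, also limit $p_{g,r}$ so that the service does not exceed the quota. Weights, served sets, and stage boundaries therefore do not depend on the objectives or the coins.

*Deterministic stages.* All weights are zero or one, and groups of weight one are activated. Each encodes $v_g$ to accuracy $\ell\mu/G$ with $2\Lambda d$ bits, using a net of size at most $(3GK)^d$. When activated, it sends its next $\beta_{g,r}d$ bits. The cloud adds the decoded vectors of the served groups.

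*Sampled stages.* Pack the groups of positive weight into bins, closing a bin as soon as its weight reaches one. This gives at most $M_r$ bins, each of weight below two. Independently in each bin, activate at most one group, choosing $g$ with probability $p_{g,r}/2$.

An activated group sends $\beta_{g,r}d$ independent signs. Each sign $\varsigma$ uses a new shared vector $\xi\sim\mathcal N(0,I_d)$ and satisfies
$$\mathbb E[\varsigma\mid\xi]=\frac{\|v_g\|}{2\lambda\ell}\,\mathrm{sign}\langle\xi,v_g\rangle .$$
The cloud decodes it as $Z=2\lambda\ell\sqrt{\pi/2}\,\varsigma\xi$. At the end of the stage, it adds $2/(qd)$ times the sum of all $Z$ received from served groups.

### C. Cloud Update and Overall Algorithm

Fix a $1/2$-net of the unit sphere with at most $5^d$ points.

**Algorithm 1.** Set $h=\Lambda^{-1}\sqrt{\Delta/(19LK)}$, $w^0=0$, and $v^0=\nabla F(0)$. For $k=0,\dots,K-1$:

1. If $k\ge1$, put $e=2^{\nu(k)}$. Apply $\mathrm{Sum}(eh,L/e)$ to $v_g=\nabla\phi_g(w^k)-\nabla\phi_g(w^{k-e})$. Add the result to $v^{k-e}$ to obtain $v^k$.
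2. Choose a net point $u^k$ with $\langle u^k,v^k\rangle\ge\frac78\|v^k\|$. Broadcast it and set $w^{k+1}=w^k-hu^k$.

Return a uniformly random point $\widehat w$ among $w^0,\dots,w^{K-1}$.

The algorithm is causal. Each model update is broadcast with at most $3d$ bits.

## V. Convergence Analysis

### A. Auxiliary Lemmas

**Lemma 1 (Estimation error).** The output $\widehat v$ of $\mathrm{Sum}(\ell,\mu)$ satisfies $\mathbb E\|\widehat v-\sum_gv_g\|\le9\Lambda\ell\mu$.

*Proof.* Groups with $L_g\le\mu/G$ contribute error at most $\ell\mu$. So do all deterministic stages together. The ignored part of each class contributes at most $2\lambda N\ell\le2\ell\mu$.

In a sampled stage, put $D=2\lambda\ell$. Each $Z$ has mean $v_g$ and second moment $\pi D^2d/2$. A sum of $\beta d$ copies therefore has second moment at most $3\beta d^2D^2$. Since $\sum_rp_{g,r}\beta_{g,r}=q$ for every served group, the estimate of their sum is unbiased.

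Different bins and rounds are independent, and each bin activates at most one group. The variance is thus at most
$$\frac4{q^2d^2}\sum_{g,r}\frac{p_{g,r}}2\cdot3\beta_{g,r}d^2D^2\le\frac{6D^2N}q=24\ell^2\mu^2 .$$
There are at most $\Lambda^2$ independent stages. The total expected error is at most $(2+2\Lambda+5\Lambda)\ell\mu$. ∎

**Lemma 2 (Capacity used by a stage).** Suppose a stage begins after round $a$ and has not ended before round $a'>a$. Then $(a,a')$ has a partition whose sum in (2) is at most $100\Lambda/\mu$.

*Proof.* Let $S'$ contain the groups still unserved after round $a'-1$. Then $|S'|\ge N':=\lfloor N/2\rfloor+1$.

In each round $a<r<a'$, the total service is at least $\mathrm{top}^a_r(S')$. This is clear if $M_r=0$. If the weight limit is not reached, every member of $S'$ with $\beta_{g,r}>0$ has weight one. If the limit is reached at a group with value $\beta^*$, all members of $S'$ scanned earlier have weight one. Hence
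$$\sum_gp_{g,r}\beta_{g,r}\ge M_r\beta^*+\sum_{g\in S'}(\beta_{g,r}-\beta^*)_+\ge\mathrm{top}^a_r(S').$$

Put $n=\min\{N',\lfloor Nq\rfloor\}$. Since $Nq=(\lambda N/\mu)^2\ge1$, we have $n\ge\frac12N\min\{1,q\}$. Each group receives service at most $3\Lambda\min\{1,q\}$. Therefore $\mathrm{Up}_{a,a'}(S')\le6\Lambda n$.

Choose $n$ disjoint clusters in $S'$, each of size $\lfloor N'/n\rfloor\ge N/(4n)$. They satisfy
$$\sqrt n\,\min_iL(\mathcal C_i)\ge\frac{\lambda N}{4\sqrt n}\ge\frac\mu4 .$$

Starting from $a$, place a cut whenever the sum of $\mathrm{top}^a_r(S')$ since the previous cut first exceeds $n/4$. Place the last cut at $a'$. There are at most $24\Lambda+1$ pieces. Increasing $a$ can only decrease $\beta^a_{g,r}$, and the sum defining $\mathrm{Up}$ excludes endpoints. Each piece thus has $\mathrm{Up}(S')\le n/4$ and hidden smoothness at least $\mu/4$. ∎

### B. Sufficient Capacity

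**Theorem 3 (Achievability).** Suppose Assumption 1 holds and $\epsilon^2\le L\Delta$. There is a choice of $K$, independent of the trace, with the following property. On every trace with
$$\mathrm{Cap}(R)\ge C\,\frac{\Delta}{\epsilon^2}\log^6\frac{2GL\Delta}{\epsilon^2},$$
Algorithm 1 stops within $R$ rounds and returns an $\epsilon$-stationary point with probability at least $9/10$.

*Proof.* Suppose the algorithm has not stopped by the end of round $R$. Then stages cover all $R$ rounds, and Lemma 2 gives
$$\mathrm{Cap}(R)\le\sum_{k=1}^{K-1}\frac{100\Lambda^3\,2^{\nu(k)}}L\le\frac{100\Lambda^4K}L.\tag{3}$$

The error $v^k-\nabla F(w^k)$ is a sum of subroutine errors, one for each nonzero binary digit of $k$. By Lemma 1, its expected norm is at most $9\Lambda^2Lh$. Smoothness gives
$$F(w^{k+1})\le F(w^k)-\tfrac78h\|\nabla F(w^k)\|+2h\|v^k-\nabla F(w^k)\|+\tfrac12Lh^2 .$$
Summing over $k$ yields
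$$\mathbb E\|\nabla F(\widehat w)\|\le\frac87\Big(\frac\Delta{Kh}+19\Lambda^2Lh\Big)\le10\Lambda\sqrt{\frac{L\Delta}K}.$$

Take $K=\lceil C'(L\Delta/\epsilon^2)\log^2(2GL\Delta/\epsilon^2)\rceil$ with $C'$ a large absolute constant. Then $\Lambda=O(\log(2GL\Delta/\epsilon^2))$, and the last bound is at most $\epsilon/10$. Markov's inequality and (3) complete the proof. ∎

## VI. Lower Bound for Arbitrary Protocols

The hard objective encodes a chain of secret labels, and every approximately stationary point reveals the last one. Passing from one label to the next requires a key that is split among the clusters in (1). Those clusters cannot disclose it during their interval.

### A. Assumptions and Notation

Fix a trace and $R\ge1$. Put
$$B=\sum_{r\le R}\sum_gb_{g,r},\qquad Q=10^3RG(1+B),\qquad\delta=1/Q .$$

**Assumption 2 (No dominant group).** $L_g\le L/2$ for every $g$.

**Assumption 3 (Dimension).** $d\ge C_0\log^2Q$ for a sufficiently large absolute constant $C_0$.

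Some condition like Assumption 2 is needed, since a group that holds the whole objective can solve the problem locally. We use two published results.

**Fact A (Razborov [19]).** Let $W\equiv3\pmod4$. Two players hold subsets of $[W]=\{1,\dots,W\}$, each of size $(W+1)/4$, with at most one common element. Any public-coin protocol that decides whether they intersect, with error at most $1/3$, uses $\Omega(W)$ bits.

**Fact B (Bobkov and Chistyakov [20]).** If $n$ independent random vectors in $\mathbb R^k$ have densities bounded by $D$, their sum has density bounded by $(e/n)^{k/2}D$.

Fact B also applies to convolutions of subprobability densities. Each is dominated by a probability density with the same bound.

By Assumption 2, the groups can be divided into two *sides*, each with total smoothness at least $L/3$. If some $L_g\ge L/3$, take that group alone. Otherwise, add groups until the total first reaches $L/3$.

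Take a minimizing partition in (2) and append $R+1$. Write the result as $0=a_0<\dots<a_{T-1}=R+1$, so that $T\le R+2$. For each *link* $t=1,\dots,T-1$, put $H_t=H(a_{t-1},a_t)$.

Start with clusters attaining $H_t$. Replace each by its part of larger smoothness among the two sides. Keep the parts lying on the more frequently chosen side, which we call the *key side* of link $t$. This leaves $n_t$ clusters $\mathcal C_{t,c}$ satisfying
$$\sqrt{n_t}\,L(\mathcal C_{t,c})\ge H_t/3,\qquad\mathrm{Up}_{a_{t-1},a_t}\Big(\bigcup_c\mathcal C_{t,c}\Big)\le n_t/2.\tag{4}$$

Choose $W\equiv3\pmod 4$ of order $Q^4$, with a sufficiently large absolute constant. Set
$$J=\lfloor\log_2T\rfloor+1,\quad\kappa=\frac1J,\quad\eta=\frac\kappa{100},\quad d_1=\Big\lfloor \frac d2\Big\rfloor,\quad m=\lceil e^{20d_1}\rceil,\quad r_0=e^{-42}.$$
Let $\tau_t=C_2JL/H_t$ for each link, and let $\tau_0=\tau_T=C_2J$. The large absolute constant $C_2$ is fixed in Lemma 5. Then
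$$\sum_{t=0}^T\tau_t\le4C_2JL\,\mathrm{Cap}(R).\tag{5}$$

### B. The Hard Instance

**Labels.** Put $A_1=A_1'=\{1\}$ and $\pi_1=1$. For $2\le t\le T$, independently draw $(A_t,A'_t)$ uniformly from the pairs of $(W+1)/4$-subsets of $[W]$ with exactly one common element. That element is the *label* $\pi_t$. One side receives all $A_t$, and the other receives all $A_t'$. Put $o_{t,i}=\mathbf 1[i\in A_t]+\mathbf 1[i\in A_t']$.

**Gadgets.** Link $t$ has a forward gadget with source $t$ and target $t+1$, and a backward gadget with these roles reversed. A gadget $f$ consists of independent $\mathcal N(0,I_{d_1})$ vectors of two kinds:

- cluster $\mathcal C_{t,c}$ receives *shares* $X_{f,i,c}$ for $i\in[W]$;
- the side opposite the key side receives a *table* $Y_{f,i,j,l}$ for $i,j\in[W]$ and $l\in[m]$.

The *keys* are $\theta_{f,i}=n_t^{-1/2}\sum_cX_{f,i,c}$. To *plant* $f$, let $i,j$ be its source and target labels, choose $l$ uniformly, and replace $Y_{f,i,j,l}$ by $\theta_{f,i}$. Planting preserves the marginal law of the table.

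Let $P_t$ be the law under which exactly the gadgets of links before $t$ are planted. The hard distribution is $P_T$.

Call the data *typical* if all shares and keys have norm at most $2\sqrt{d_1}$, and table entries with the same $(f,i)$ are more than $r_0\sqrt{d_1}$ apart. One norm bound fails with probability at most $e^{-d_1/2}$. One separation fails with probability at most $(2r_0)^{d_1}\le e^{-41d_1}$, by multiplying the maximal Gaussian density by the volume of a ball. A union bound and Assumption 3 give $P_T(\text{typical})\ge1-\delta$.

**Variables.** The model consists of a clock $s\in\mathbb R$, address registers $y_0,\dots,y_{J-1}\in\mathbb R^{d_0}$, and a key register $x\in\mathbb R^{d_1}$. Label $t$ uses register $y_{\nu(t)}$. Choose $d_0=O(\log W)$ and unit vectors $E_1,\dots,E_W\in\mathbb R^{d_0}$ with pairwise inner products at most $1/8$. Random normalized sign vectors show that these exist. By Assumption 3, the variables fit in $\mathbb R^d$. Remaining coordinates are unused.

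**Elementary functions.** Fix a nondecreasing $C^2$ function $\psi$ with $\psi'\le2$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$. Let $\Psi(u)=\int_{-\infty}^u\psi$ and
$$\Gamma(u)=2[\Psi(u+3)-\Psi(u-4)].$$
Then $0\le\Gamma\le14$. Its derivative is nonnegative, equals $2$ on $[-2,4]$, and vanishes outside $[-3,5]$.

Let $\omega(y)=\|y\|$ for $\|y\|\ge1$ and $\omega(y)=(1+\|y\|^2)/2$ otherwise. Define $u_i(y)=4\langle E_i,y\rangle-3\omega(y)$. Since $\omega(y)\ge\|y\|$ and $\|E_i+E_j\|\le3/2$,
$$u_i(y)\le\|y\|,\qquad u_i(y)+u_j(y)\le0\quad(i\ne j).\tag{6}$$

Finally, put
$$\mathrm{cl}_t(x)=x\big[1-\psi(\|x\|^2/\tau_t^2-1)\big],\qquad\mathsf b(x)=1-\psi\big((16\|x\|^2/r_0^2-1)/3\big).$$
The bump $\mathsf b$ is one for $\|x\|\le r_0/4$ and zero for $\|x\|\ge r_0/2$.

**Clock schedule.** We define functions $\rho_0,\dots,\rho_T$ of $s$. For $s\le0$, let $\rho_0=4\kappa s$ and let the others be zero. Starting at $s=0$, place consecutive intervals in the order
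$$\text{handoff }0,\ \text{merge }1,\ \text{handoff }1,\ \dots,\ \text{merge }T,\ \text{handoff }T.$$
In each interval, let $\vartheta\in[0,1]$ be the relative position. The functions are continuous, and for $s>0$ they are constant except as follows.

- *Handoff $t$* has length $16\tau_t/\kappa$. On it, $\rho_t'=4\kappa(1-\vartheta)$ and, if $t<T$, $\rho_{t+1}'=4\kappa\vartheta$. Let $\bar\rho_t$ be the value of $\rho_t$ at its end.
- The *children* of $t$ are the indices $t'\ge1$ with $t'+2^{\nu(t')}=t$. Let $e_t$ be the sum of their values $\bar\rho_{t'}$. *Merge $t$* has length $1+e_t$. On it, each child has $\rho_{t'}=\bar\rho_{t'}(1-\psi(\vartheta))$, and $\rho'_t=4\kappa+e_t\psi'(\vartheta)/(1+e_t)$.

The function $\rho_t$ vanishes after merge $t+2^{\nu(t)}$. The next label that uses the same register is $t+2^{\nu(t)+1}$. Hence, at each $s$, every register has at most one label with $\rho_t>0$. During handoff $t$, each of the labels $t,t+1$ that lies in $[T]$ satisfies
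$$\rho\ge32\tau_t\vartheta^2.\tag{7}$$

Let $\chi_t(s)=\psi(8\vartheta-1)\psi(7-8\vartheta)$ on handoff $t$, and zero elsewhere. For a gadget $f$ of link $t$, let $y_f$ and $y_f'$ be its source and target registers. Its *gates* are
$$\Omega_{f,i}=\chi_t(s)\,\psi\big(u_i(y_f)/\tau_t-1\big).$$

**Objective.** With $t(f)$ denoting the link of $f$, define
$$\begin{aligned}\Phi={}&\kappa s-\tfrac12\rho_0(s)+\sum_{j=0}^{J-1}\omega(y_j)+\tfrac{C_1}2\|x\|^2-\chi_0(s)\Gamma(u_1(y_0))\\&-\tfrac34\sum_{t=1}^T\sum_io_{t,i}\Big[\Psi\big(u_i(y_{\nu(t)})-3\big)-\Psi\big(u_i(y_{\nu(t)})-3-\rho_t(s)\big)\Big]\\&-C_1\sum_{f,i}\Omega_{f,i}\,\big\langle\mathrm{cl}_{t(f)}(x),\theta_{f,i}/\sqrt{d_1}\big\rangle\\&-\sum_{f,i}\Omega_{f,i}\sum_{j,l}\mathsf b\big(x-Y_{f,i,j,l}/\sqrt{d_1}\big)\,\Gamma\big(u_j(y_f')\big),\end{aligned}\tag{8}$$
where $C_1=4(1+28\sup\|\nabla\mathsf b\|)/r_0$. Terms containing $\Gamma$ are called *guides*.

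The first line is public. The second splits between the sides. The third splits among clusters because keys are linear in the shares. Each term of the fourth belongs to the side holding its table. Divide every part among its holders in proportion to $L_g$. This gives $\Phi=\sum_g\Phi_g$, where $\Phi_g$ depends only on the data of group $g$.

### C. Auxiliary Lemmas

**Lemma 4 (Smoothness and initial gap).** For typical data, $\nabla\Phi_g$ is $(C_3L_g/L)$-Lipschitz for an absolute constant $C_3$. Moreover,
$$\Phi(0)-\inf\Phi\le CJL\,\mathrm{Cap}(R),$$
and $\nabla\Phi(0)$ does not depend on the data.

*Proof.* All gradients are locally Lipschitz, so it suffices to bound Hessians almost everywhere.

The schedule gives $\sum_t(|\rho'_t|+|\rho_t''|)\le C$. By (6), the second line of (8) has at most one nonzero summand per register. Its Hessian in the registers is block diagonal with bounded blocks. Its other Hessian blocks are bounded by the preceding estimate.

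At most two gates are nonzero at any point. By typicality, each multiplies at most one nonzero bump. Thus the public part and the parts held by each side have Hessian at most $C$. Group $g$ receives a fraction at most $3L_g/L$ of each.

A gate of link $t$ has first and second derivatives of order $\tau_t^{-1}$ and $\tau_t^{-2}$. Here we use $\|\nabla^2u_i\|\le3/\|y\|\le3/\tau_t$ on its support. The map $\mathrm{cl}_t$ and its first two derivatives have orders $\tau_t$, $1$, and $\tau_t^{-1}$. One cluster's part therefore has Hessian at most $C/(\tau_t\sqrt{n_t})$. By (4), the fraction given to $g$ has Hessian at most $CL_g/(\tau_tH_t)\le CL_g/L$. Different links have disjoint clock supports, which proves the smoothness bound.

The schedule also gives
$$\bar\rho_t\le(1+4\kappa)e_t+4+32(\tau_{t-1}+\tau_t).$$
The valuation $\nu$ increases from child to parent, so the resulting forest has depth at most $J$. Since $(1+4\kappa)^J\le e^4$, the values $\bar\rho_t$ of the roots sum to at most $C\sum_t\tau_t$. The nondecreasing function $\sum_{t\ge1}\rho_t(s)$ obeys the same bound.

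The second line of (8) is at least $-\frac32\sum_{t\ge1}\rho_t$. Also $\kappa s-\rho_0/2\ge-16\tau_0$ and $\omega\ge\omega(0)$. The remaining terms sum to at least $\frac{C_1}2\|x\|^2-4C_1\|x\|-42$. The gap bound now follows from (5). At the origin, the only nonzero partial derivative is $\partial_s\Phi=-\kappa$. ∎

**Lemma 5 (Stationary points reveal the last label).** Suppose the data are typical and all gadgets are planted. If $\|\nabla\Phi\|\le\eta$, then $u_{\pi_T}(y_{\nu(T)})>3$.

*Proof.* **Step 1: the key register.** The derivative in $x$ and the choice of $C_1$ give
$$\Big\|x-\sum_{f,i}\Omega_{f,i}\,D\mathrm{cl}_{t(f)}(x)^\top\theta_{f,i}/\sqrt{d_1}\Big\|\le r_0/4.\tag{9}$$
Since $\|D\mathrm{cl}_t\|\le9$, we obtain $\|x\|\le37$. For $C_2\ge40$, every $D\mathrm{cl}_t(x)$ is then the identity.

The factors multiplying the gates and $\chi_0$ are now bounded by absolute constants. Differentiating the gates and $\chi_0$ therefore contributes at most $C/(C_2J)$ to the gradient. Fix $C_2$ so that this is at most $\eta$. From here on, treat the gates and $\chi_0$ as constants. The resulting gradient has norm at most $2\eta$.

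**Step 2: the address registers.** Consider a label $t$ with $\rho_t>0$ and its register $y$. The gradient in $y$ is $\nabla\omega-\sum_i\alpha_i\nabla u_i$, where
$$\alpha_i=\tfrac34o_{t,i}\big[\psi(u_i-3)-\psi(u_i-3-\rho_t)\big]+g_i\Gamma'(u_i),$$
and $g_i\ge0$ is the weight of the guide toward $i$.

If $u_i>3$, then (6) shows that $\|y\|>1$ and $\alpha_j=0$ for $j\neq i$. The gradient is then $(1+3\alpha_i)\nabla\omega-4\alpha_iE_i$. Both $\nabla\omega$ and $E_i$ are unit vectors, so
$$u_i>3\quad\Longrightarrow\quad|\alpha_i-1|\le2\eta.\tag{10}$$

Define $\zeta_t=\frac32\sum_io_{t,i}\psi(u_i-3-\rho_t)$, and call $t$ *engaged* if $\zeta_t>0$. In that case $u_i>3+\rho_t$ for some $i$. No guide contributes to $\alpha_i$. Indeed, a nonzero guide weight requires $\vartheta\ge1/8$ in a handoff involving $t$, and then (7) gives $u_i>5$.

Thus (10) forces $o_{t,i}=2$, which means $i=\pi_t$. It also follows that $\zeta_t=3\psi(u_i-3)-2\alpha_i$. An engaged label therefore satisfies
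$$\zeta_t\le1+4\eta,\qquad\text{and}\qquad\zeta_t\ge1-4\eta\ \text{ if }\rho_t\ge1.\tag{11}$$

Set $\zeta_0=1$ and $\zeta_{T+1}=0$, and regard index $0$ as engaged. For a label with $\rho_t=0$, set $\zeta_t=0$. Such a label also has $\rho_t'=0$.

**Step 3: the clock.** The derivative in $s$ gives
$$\Big|\kappa-\tfrac12\sum_{t=0}^T\zeta_t\rho_t'\Big|\le2\eta.\tag{12}$$
This fails for $s\le0$ and after the last handoff.

In merge $t$, we have $\rho_t\ge1$ and $\rho_t'=4\kappa+v$ with $0\le v\le2$. The other derivatives are nonpositive and sum to $-v$. If $t$ is not engaged, the expression inside (12) is at least $\kappa$. If $t$ is engaged, (11) bounds it above by $-\kappa+16\eta$. Both cases contradict (12).

The clock is therefore in some handoff $t$, where (12) implies
$$0.49\le\zeta_t(1-\vartheta)+\zeta_{t+1}\vartheta\le0.51 .$$
Here $\zeta_t\in\{0\}\cup[0.96,1.04]$ and $\zeta_{t+1}\le1.04$, so $\vartheta\ge1/4$. By (7) and (11), $\zeta_{t+1}$ also lies in $\{0\}\cup[0.96,1.04]$. Hence $\vartheta\le3/4$, so $\chi_t=1$, and exactly one of $t,t+1$ is engaged. If $t=T$, the lemma follows.

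**Step 4: earlier handoffs.** Suppose $t<T$. Let $y$ and $\pi$ be the register and label of the index that is not engaged. If $u_i(y)>5$ for some $i$, then $\alpha_i\in\{0,3/4,3/2\}$, contradicting (10). So all $u_i(y)\le5$, and all gates with source register $y$ vanish.

For $t\ge1$, (7) shows that the gate at the engaged label equals one. By (9), $x$ is within $r_0/4$ of the corresponding normalized key. That key is planted. The guide on $y$ therefore has weight one toward $\pi$ and zero toward all other addresses. For $t=0$, the public guide has the same effect.

For $i\ne\pi$, we have $\alpha_i\le3/4$. By (10), $u_i(y)\le3$, and so $\alpha_i=0$. Consequently,
$$\|(1+3\alpha_\pi)\nabla\omega(y)-4\alpha_\pi E_\pi\|\le2\eta.\tag{13}$$

The vector $\nabla\omega(y)=y/\max\{1,\|y\|\}$ is thus within $2\eta$ of a nonnegative multiple of $E_\pi$. Hence $\langle E_\pi,\nabla\omega\rangle\ge\|\nabla\omega\|-4\eta$. This gives $u_\pi(y)>0$ if $\|y\|\ge1$, and $u_\pi(y)\ge-3/2-16\eta$ otherwise.

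We conclude that $-2\le u_\pi(y)\le5$. On $[-2,4]$, the guide contributes $2$ to $\alpha_\pi$. On $[4,5]$, the other term contributes $3/2$. The left side of (13) is therefore at least $\alpha_\pi-1\ge1/2$, a contradiction. ∎

The groups receive the rescaled objectives
$$\phi_g(w)=\frac{L\lambda_0^2}{C_3}\Phi_g(w/\lambda_0),\qquad\lambda_0=\frac{C_3\epsilon}{L\eta}.\tag{14}$$
Fix an $R$-round protocol. Wherever it is undefined on invalid data, extend its rules arbitrarily within the resource limits.

A *guess at time $r$* is a subset of $[W]$ of size at most $Q^2$. It is computed from the coins, the data of one side, and the transcript through round $r$. An event is *one-sided at time $r$* if it is determined by the same information together with the labels.

**Lemma 6 (Unlinked labels are hidden).** For $t<T$, every guess at time $R$ contains $\pi_{t+1}$ with $P_t$-probability at most $\delta$.

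*Proof.* Under $P_t$, the pair $(A_{t+1},A'_{t+1})$ is independent of all other data. Two players with an input to Fact A can apply a shared random permutation and use the result as this pair. They sample the remaining data from shared coins and simulate one side each.

They then check whether the guess contains a common element. One run costs $B+O(Q^2\log W)$ bits. If the guess succeeds with probability $p>0$, then $\lceil2/p\rceil$ runs decide intersection with error at most $1/3$. Fact A gives $p\le CQ^2\log W/W\le\delta$. ∎

**Lemma 7 (Planting is undetectable).** Let $P$ be a law obtained by planting some gadgets other than $f$. Let $P^+$ also plant $f$. Suppose $f$ has source label $\pi$ and $n$ clusters, whose union satisfies $\mathrm{Up}_{a,a'}\le n/2$, where $0\le a\le a'\le R+1$. Suppose every guess at time $a-1$ contains $\pi$ with $P$-probability at most $p$. If $a=0$, take $p=0$. Then every event $\mathcal E$ that is one-sided at time $a'-1$ satisfies
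$$|P^+(\mathcal E)-P(\mathcal E)|\le p+5\delta .$$

*Proof.* Condition on the coins and all data outside $f$, including the labels. These have the same law under $P$ and $P^+$, and we average over them when bounding probabilities. Write $X_c=(X_{f,i,c})_i$, let $Y$ be the table, and let $\gamma$ denote standard Gaussian measure in any dimension.

**Step 1: two records.** The record $\Pi^0$ contains the transcript through round $a-1$. It also contains every message with $r\le R$ and $\sigma_{g,r}<a$ that a key-side group would send if activated. For $a=0$, it is empty. The key side can compute $\Pi^0$ at time $a-1$. The record $\Pi^1$ adds the transcript through round $a'-1$. Each record takes at most $2^B$ values.

Every recorded message depends only on its sender's data and a recorded transcript prefix. Hence the data producing a given value of $\Pi^j$ form a product set $\prod_c\mathcal X^j_c\times\mathcal Y^j$. Here $\mathcal X_c^j$ contains the values of $X_c$ that reproduce the recorded messages of cluster $c$. In particular, $\mathcal X^1_c\subseteq\mathcal X^0_c$.

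**Step 2: old messages concern few addresses.** Let $q_{i,c}$ be the density, relative to $\gamma$, of $X_{f,i,c}$ conditioned on $X_c\in\mathcal X_c^0$. Superadditivity of relative entropy gives
$$\sum_i\mathrm{KL}(q_{i,c}\gamma\,\|\,\gamma)\le\log\frac1{\gamma(\mathcal X^0_c)} .$$
Under $P$, the expected sum of the right sides over $c$ is at most the entropy of $\Pi^0$, and hence at most $B$.

Call $i$ *exposed* if $q_{i,c}(X_{f,i,c})>8$ for some $c$. The function $q\log q-q+1$ is nonnegative, and it is at least $q$ for $q>8$. The expected number of exposed addresses is therefore at most $B$.

The key side can compute the exposed set at time $a-1$. Its size exceeds $Q^2$ with probability at most $\delta$. Replacing it by the empty set in that case gives a guess. Thus $\pi$ is exposed with probability at most $p+\delta$.

**Step 3: new messages leave the key spread out.** Call a cluster *light* if it sends fewer than $d$ bits in messages recorded in $\Pi^1$ but not in $\Pi^0$. Every other cluster uses uploads whose values $\beta^a_{g,r}$ sum to at least one. At least $n/2$ clusters are therefore light in every execution.

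Fix $\Pi^0$ and all data except $X_c$. The new bits of cluster $c$ then determine $\Pi^1$. Fewer than $2^d$ of the resulting sets $\mathcal X_c^1$ make $c$ light. Thus, except with probability $G2^{-d_1}\le\delta$, all light clusters satisfy
$$\gamma(\mathcal X_c^1)\ge2^{-d-d_1}\gamma(\mathcal X^0_c).\tag{15}$$

Let $\mathcal G$ be the event that $\pi$ is not exposed, (15) holds for all light clusters, and $\|\theta_{f,\pi}\|\le2\sqrt{d_1}$. Then $P(\mathcal G^c)\le p+3\delta$. Given $\Pi^1$, this event depends only on the shares.

Under $P$ and given $\Pi^1$, the clusters are independent. Suppose (15) holds. The share of a light cluster at address $\pi$, restricted to $\{q_{\pi,c}\le8\}$, then has Lebesgue density at most
$$D=2^{d+d_1+3}(2\pi)^{-d_1/2},$$
where $\pi$ in the last factor is the numerical constant.

Apply Fact B to the light clusters. Adding the other shares cannot increase the maximal density. After division by $\sqrt n$, the law of $\theta_{f,\pi}$ restricted to $\mathcal G$ has Lebesgue density at most $(2e)^{d_1/2}D$. Since $d\le3d_1$, its density relative to $\gamma$ is at most
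$$2^{d+d_1+3}(2e)^{d_1/2}e^{2d_1}\le e^{8d_1}.\tag{16}$$

**Step 4: comparison of the laws.** For each value $\varpi$ of $\Pi^1$, put $k_\varpi=\prod_c\gamma(\mathcal X_c^1)$. Since $\mathcal E$ is one-sided, the event $\mathcal E\cap\mathcal G\cap\{\Pi^1=\varpi\}$ is a product $\mathcal X_\varpi\times\mathcal Y_\varpi$.

Condition the shares on $\prod_c\mathcal X_c^1$ and restrict them to $\mathcal X_\varpi$. Let $h_\varpi$ be the resulting subprobability density of $\theta_{f,\pi}$ relative to $\gamma$. By (16), $0\le h_\varpi\le e^{8d_1}$.

Let $Y_1,\dots,Y_m$ be the table entries eligible for planting. We can generate $P^+$ by drawing the table, setting $\theta_{f,\pi}=Y_l$ for a uniform $l$, and drawing the shares conditionally on that key. Therefore
$$P(\mathcal E\cap\mathcal G)=\sum_\varpi k_\varpi\,\gamma(\mathcal Y_\varpi)\int h_\varpi\,d\gamma,$$
$$P^+(\mathcal E\cap\mathcal G)=\sum_\varpi k_\varpi\,\mathbb E\Big[\mathbf 1_{\mathcal Y_\varpi}(Y)\,\frac1m\sum_{l=1}^mh_\varpi(Y_l)\Big].$$

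By Hoeffding's inequality, each empirical mean is at least $\int h_\varpi\,d\gamma-\delta$, except with probability $\exp(-2\delta^2e^{4d_1})$. Also $\sum_\varpi k_\varpi\gamma(\mathcal Y_\varpi)\le1$. Hence
$$P^+(\mathcal E)\ge P(\mathcal E\cap\mathcal G)-\delta-2^B\exp(-2\delta^2e^{4d_1})\ge P(\mathcal E)-p-5\delta,$$
where the last step uses Assumption 3. The complement of $\mathcal E$ is also one-sided, which gives the reverse bound. ∎

### D. Necessary Capacity

**Theorem 8 (Converse).** Suppose Assumptions 2 and 3 hold and
$$\mathrm{Cap}(R)\le\frac{c\,\Delta}{\epsilon^2\log^3(2R)} .$$
For every $R$-round protocol on this trace, there are objectives satisfying Assumption 1 on which it returns an $\epsilon$-stationary point with probability at most $1/10$.

*Proof.* For $t\ge2$, let $p_t$ be the supremum of the $P_t$-probability that a guess at time $a_{t-1}-1$ contains $\pi_t$. Put $p_1=0$.

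Let $P'_t$ be obtained from $P_t$ by planting the backward gadget of link $t$. Its source label is $\pi_{t+1}$. Apply Lemma 6, and then Lemma 7 with $a=a'=R+1$. The laws $P_t$ and $P_t'$ differ by at most $6\delta$ on all one-sided events.

Next apply Lemma 7 to the forward gadget, with $P=P_t'$ and $(a,a')=(a_{t-1},a_t)$. The upload condition follows from (4), and the guessing probability is at most $p_t+6\delta$. Thus $P'_t$ and $P_{t+1}$ differ by at most $p_t+11\delta$ on one-sided events at time $a_t-1$.

Combining the two comparisons with Lemma 6 gives $p_{t+1}\le p_t+18\delta$. Since $T\le3R$, we obtain $p_T\le18T\delta\le0.054$.

For typical data, Lemma 4 shows that the objectives (14) are $L_g$-smooth. Their initial gradient is fixed, and their initial gap is at most
$$\frac{C_3\epsilon^2}{L\eta^2}\cdot CJL\,\mathrm{Cap}(R)=O\big(J^3\epsilon^2\,\mathrm{Cap}(R)\big).$$
This is at most $\Delta$ when $c$ is small enough.

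Decode the output $\widehat w/\lambda_0$ as the set $\{i:u_i(y_{\nu(T)})>3\}$. By (6), this set has at most one element, so it is a guess at time $R=a_{T-1}-1$. By Lemma 5, it contains $\pi_T$ whenever the data are typical and $\|\nabla F(\widehat w)\|\le\epsilon$. The average success probability over typical instances is at most $p_T/(1-\delta)<1/10$. Some typical instance has success probability no larger than this average. ∎

## VII. Capacity of Specific Networks

### A. Static Heterogeneous Networks

Let $M_r=M\ge1$, $b_{g,r}=b_g\ge1$, and $\sigma_{g,r}=\max\{0,r-1-D_g\}$ for integers $D_g\ge0$. Put $\beta_g=\min\{1,b_g/d\}$, $\alpha_g=L_g/\beta_g$, and
$$\mathcal T=\underbrace{\sum_gL_g(1+D_g)}_{\text{staleness}}+\underbrace{\Big(\sum_g\alpha_g^2\Big)^{1/2}}_{\text{quantization}}+\underbrace{\frac1M\Big(\sum_g\alpha_g^{2/3}\Big)^{3/2}}_{\text{activation}} .$$

**Corollary 9.** If $R\ge1+\max_gD_g+Gd$, then
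$$\frac R{16\mathcal T}\le\mathrm{Cap}(R)\le\frac{CR\log^3(2R)}{\mathcal T}.$$

*Proof.* Consider an interval of length $t$ and $n$ feasible clusters, each of smoothness at least $z$. For the first inequality, it suffices to show that $tz\sqrt n\le16\mathcal T$.

Call $g$ slow if $1+D_g\ge t/2$. If slow groups contribute at least $z/2$ in at least half of the clusters, the first term of $\mathcal T$ is at least $tzn/8$.

Otherwise, fast groups contribute at least $z/2$ in at least half of the clusters. All fast groups are usable in at least $t/2$ common rounds. The $M$ largest values $\beta_g$ among the fast groups in the clusters therefore sum to at most $n/(2t)$. Each remaining value is at most $n/(2tM)$. One of these two collections contributes at least $z/4$ in each of at least $n/4$ clusters.

If the first collection does, let $s_i$ be its sum of $\beta_g$ in such a cluster. Then $\sum_{g\in\mathcal C_i}\alpha_g^2\ge(z/(4s_i))^2$. Convexity shows that the second term of $\mathcal T$ is at least $tz\sqrt n/16$. If the second collection does, each such cluster has $\sum_{g\in\mathcal C_i}\alpha_g^{2/3}\ge(tzM/(2n))^{2/3}$. The third term is then at least $tz\sqrt n/16$.

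For the second inequality, we find $t\le R$ and $H\le L$ with $tH\ge c\mathcal T/\log^3(2R)$ and $H(a,a+t)\ge H$ for all $a\ge1$. A first piece of length one, followed by pieces of length $t$ and a shorter remainder, then gives $\mathrm{Cap}(R)\le3R/(tH)$.

The single cluster $S_t=\{g:1+D_g\ge t\}$ has no usable uploads in such an interval. Since $\sum_tL(S_t)=\sum_gL_g(1+D_g)$, some $tL(S_t)$ is at least the first term divided by $1+\log R$.

For the other terms, discard groups with $\alpha_g<G^{-2}\max_{g'}\alpha_{g'}$, which changes these terms by constant factors. Divide the rest into $O(\log^2(2R))$ classes with $\alpha_g\in(\bar\alpha,2\bar\alpha]$ and $\beta_g\in(\bar\beta,2\bar\beta]$. In a class of size $N$, singleton clusters are feasible for $t=\lceil N/(8\bar\beta\min\{M,N\})\rceil\le Gd$. They give
$$tH\ge\frac{\bar\alpha}8\max\{\sqrt N,N^{3/2}/M\}.$$
The best class matches both remaining terms within a factor $O(\log^3(2R))$. ∎

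In this range of $R$, and under the assumptions of Theorems 3 and 8, the optimal number of rounds is therefore $\mathcal T\Delta/\epsilon^2$ up to polylogarithmic factors.

### B. Activation Windows

In WQ-GADMM, an upload uses no information from its own window of $\lceil G/M\rceil$ rounds. Consider any trace with this property, and place a cut at the first round of each window. No piece contains a usable upload, so each has hidden smoothness $L$. The capacity of $K$ windows is thus at most $(K+1)/L$.

Under Assumptions 2 and 3, every protocol that follows this window rule needs $L\Delta/\epsilon^2$ windows, up to logarithmic factors, whatever its local solver and quantizer. With equal $L_g$, messages of at least $d$ bits, and no other staleness, Corollary 9 shows that dropping the rule replaces the round factor $\lceil G/M\rceil$ by $1+\sqrt G/M$, again up to logarithmic factors.

## VIII. Conclusion

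This paper defined an optimization capacity for edge networks with time-varying activation limits, message lengths, and staleness. Under Assumptions 1–3, it determines the attainable stationarity accuracy on every trace up to polylogarithmic factors. A causal gradient method attains this accuracy. Unlimited local computation, arbitrary encodings, and knowledge of future resources therefore improve the worst-case accuracy by at most such factors. The logarithmic gap remains open, and the constants in the converse have not been optimized. Rate-limited downlinks and stochastic local gradients are not covered by the achievability result.
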